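\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{\textsc{Theorem}}[section]
\newtheorem{proposition}{\textsc{Proposition}}[section]
\newtheorem{lemma}{\textsc{Lemma}}[section]
\newtheorem{assumption}{\textsc{Assumption}}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Random Discounting and Collective Choice:\\ Random Dictatorship without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Each of $N$ individuals has a random discount factor, and a social planner chooses among streams of costs and benefits with an unbounded horizon. We do not assume that the planner has a discount factor or maximizes anything. We ask only that enlarging a menu never raise the probability of a project, and that she choose one project over another with probability at least $q$ whenever every individual strictly prefers it with probability at least $q$. If the individual distributions are nonatomic, these conditions hold if and only if she draws a discount factor from a convex combination of them and maximizes present value. The result concerns a single profile and uses no independence or neutrality axiom. With atoms of size at most $\varepsilon$, each choice probability is at least that of such a rule, ties aside, less $C\varepsilon\sqrt N$. This order is optimal for $2\le N\le 1/\varepsilon$. For nonatomic distributions and unanimity conditions imposed on all menus, the exact characterization holds with three dates and fails with two.
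\end{abstract}

\section{Introduction}\label{section: introduction}

A climate treaty, a pension reform and a plan for storing nuclear waste all exchange present costs for distant benefits. Each must be chosen on behalf of parties who discount the future differently. The time preference of a party is often better described by a distribution than by a number. An expert may be unsure which rate is right, and a profession or a country contains people with many different rates \citep{Weitzman2001}. How should a social planner who faces several such distributions choose among projects?

\citet{Ma2025} proposes to answer this question through ex post choice behavior. A random discount factor generates a probability of choosing each project from each menu, and a unanimity condition can be imposed on these probabilities. That paper assumes that the planner also has a random discount factor. It shows, under a common tie-breaker and a smooth separability condition, that her distribution is a convex combination of the individual ones. This is called the linear aggregation rule.

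That result tells us which distribution the planner should draw from, provided that she should draw a discount factor at all. The proviso is substantial. A planner who draws one discount factor and follows it never weighs the gains of the patient against the losses of the impatient. The usual alternatives, such as maximizing an average or a rank-dependent average of the realized present values, are thus excluded from the outset. One would like to know what unanimity implies when the planner is free to choose in any way.

In this paper we let the planner use an arbitrary random choice rule and impose two conditions on it. The first is regularity: adding projects to a menu does not raise the probability of those already there. The second is a Pareto condition for pairs: if every individual strictly prefers $x$ to $y$ with probability at least $q$, the planner chooses $x$ from $\{x,y\}$ with probability at least $q$. When discount factors are deterministic, every increasing social welfare function passes both tests.

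We show that almost none of this freedom remains when discount factors are random. Suppose that payoffs may have either sign, that the horizon is unbounded, and that the individual distributions are nonatomic. Then the two conditions characterize the linear aggregation rule (Theorem~\ref{theorem: exact}). The planner behaves as if she selected an individual by a fixed lottery and let him choose; that is, she is a random dictatorship. Utility maximization, exponential discounting and the disregard of preference intensities are all conclusions of the theorem.

We next allow atoms, so as to cover distributions with finite support. If no atom exceeds $\varepsilon$, the planner's probability of choosing a project is at least the probability that it is the unique best one under some linear rule, less a constant times $\varepsilon\sqrt N$ (Theorem~\ref{theorem: atoms}). The weights and the constant are the same for all menus. For $2\le N\le 1/\varepsilon$ we construct a planner who responds to intensities by an amount of this order.

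Finally, we bound the horizon. The Pareto condition for pairs can then be too weak, and we return to the unanimity condition of \citet{Ma2025}, which applies to all menus. We add the requirement that the planner never choose what no individual ever chooses. For nonatomic distributions and a regular planner, these conditions characterize the linear rule as soon as there are three dates (Theorem~\ref{theorem: finite}). With two dates they do not.

Our results bear on two bodies of work. The first is probabilistic social choice. \citet{Barbera1978}, \citet{McLennan1980}, \citet{Pattanaik1986} and \citet{Nandeibam1995} derive subadditive or additive distributions of power among individuals with deterministic preferences, and \citet{Barbera1983} allow individual judgements to be probabilistic. These results link different profiles by independence of irrelevant alternatives. The classical single-profile versions of Arrow's theorem replace that axiom by neutrality, which requires pairs with the same supporters to be treated alike \citep{Kemp1976,Parks1976}. The main step of our proof is to derive neutrality. Our Pareto condition is familiar from the aggregation of fuzzy preferences \citep{Barrett1986,Dutta1987}.

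The closest single-profile result is due to \citet{Echenique2024}, who characterize mixtures of random expected utility rules \citep{Gul2006} over finitely many prizes. They assume that the planner is herself a random expected utility maximizer. They also require her to respect, on every menu, every linear inequality in choice probabilities on which the individuals agree. We assume no representation for the planner, and our first two theorems use unanimity on pairs only. In exchange we rely on the richness of the set of intertemporal projects. Similarly, the linear pooling theorem of \citet{Mongin1995} and its approximate versions in \citet{Nascimento2022} start from a planner who has a probability measure, whereas we have to construct one.

The second body of work concerns collective time preference. \citet{Zuber2011} and \citet{Jackson2015} show that, with deterministic and heterogeneous discount factors, stationarity and the Pareto condition lead to dictatorship. \citet{Lu2018} study the stochastic choices generated by random discounting. In our nonatomic setting, stationarity of the planner's choice probabilities follows from regularity and the Pareto condition, and it is compatible with equal weights.

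Section~\ref{section: formulation} sets up the problem. Section~\ref{section: unbounded} treats an unbounded horizon and Section~\ref{section: finite} a finite one. The proofs are in the Appendix.

\section{Problem Formulation}\label{section: formulation}

A project is an absolutely summable sequence $x=(x_0,x_1,\ldots)$ of real numbers, negative entries being costs. Let $\mathcal X$ be the set of projects, and let $\langle\beta,x\rangle=\sum_t\beta^tx_t$ be the present value of $x$ at the discount factor $\beta\in[0,1]$. A menu is a nonempty finite set $D\subset\mathcal X$. A random choice rule (RCR) $\rho$ assigns to each menu $D$ a probability distribution $\rho(\cdot,D)$ on $D$. For $x\in D$, let
$$B(x,D)=\{\beta\in[0,1]:\langle\beta,x\rangle>\langle\beta,y\rangle\text{ for all }y\in D\setminus\{x\}\}$$
be the set of discount factors at which $x$ is the unique best project.

Individual $n=1,\ldots,N$ draws his discount factor from a Borel probability measure $P^n$ on $[0,1]$ and maximizes present value. We hold the profile $(P^1,\ldots,P^N)$ fixed. Two distinct projects have the same present value at only countably many $\beta$. Hence every nonatomic distribution $P$ induces an RCR
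$$\rho_P(x,D)=P(B(x,D)).$$
This RCR determines $P$, since the choices between $(b,0,0,\ldots)$ and $(0,1,0,\ldots)$ reveal its distribution function. Let $\Lambda$ be the set of nonnegative vectors $(\lambda_1,\ldots,\lambda_N)$ with sum one, and write $P^\lambda=\sum_n\lambda_nP^n$.

The planner is described by an RCR $\rho_0$. We consider two assumptions on it.

\begin{assumption}[Regularity]\label{assumption: regular}
If $x\in D\subset D'$, then $\rho_0(x,D')\le\rho_0(x,D)$.
\end{assumption}

\begin{assumption}[Pareto condition]\label{assumption: Pareto}
For all distinct projects $x$ and $y$,
$$\rho_0(x,\{x,y\})\ge\min_{n}P^n\{\beta:\langle\beta,x\rangle>\langle\beta,y\rangle\}.$$
\end{assumption}

Every planner who maximizes a randomly drawn linear order is regular, and regularity is weaker than having such a representation. The Pareto condition refers only to strict preferences, so we need not specify how individuals break ties.

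These assumptions do not in themselves point to random dictatorship. If every $P^n$ is degenerate, Assumption~\ref{assumption: Pareto} is the weak Pareto principle. A planner who maximizes a strictly increasing function of the $N$ present values, and breaks ties by a fixed linear order, then satisfies both. Nor is randomness as such enough. If individuals followed logit rules based on deterministic present values, the logit rule based on their average would be regular, and its binary choice probabilities would lie between the individual ones. What matters below is that the discount factor itself is random.

\section{Aggregation with an Unbounded Horizon}\label{section: unbounded}

We begin with distributions that have no atoms. Their supports may overlap or be disjoint, and they may be concentrated on arbitrarily short intervals.

\begin{theorem}\label{theorem: exact}
Suppose that $P^1,\ldots,P^N$ are nonatomic. An RCR $\rho_0$ on $\mathcal X$ satisfies Assumptions~\ref{assumption: regular} and~\ref{assumption: Pareto} if and only if there is $\lambda\in\Lambda$ such that
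\begin{equation}\label{equation: linear}
\rho_0(x,D)=\sum_{n=1}^N\lambda_n\rho_{P^n}(x,D)\quad\text{for every menu $D$ and every $x\in D$.}
\end{equation}
\end{theorem}

The planner therefore has a discount factor distribution, namely $P^\lambda$. This is the object that the ex post approach of \citet{Ma2025} requires. Her choices are stationary: postponing all projects in a menu by one period, and giving them a common initial payoff, changes no probability. She also never compromises, since a project that is best at no discount factor receives probability zero.

The theorem can equally be read as an impossibility result. Suppose that two individuals draw their discount factors independently and uniformly from $[0,1]$. Each prefers $(-3,4,0,\ldots)$ to the zero project with probability $1/4$, but a planner who maximizes the sum of their present values accepts it with probability $1/8$. Theorem~\ref{theorem: exact} says that no change of welfare function, and no correlation between the draws, removes all such violations unless the resulting choices are those of a random dictatorship.

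The examples of Section~\ref{section: formulation} show that the theorem fails when the atoms are large. The next result bounds the failure in terms of the largest atom,
$$\varepsilon=\max_n\max_{\beta\in[0,1]}P^n(\{\beta\}).$$

\begin{theorem}\label{theorem: atoms}
There is an absolute constant $C$ with the following property. For any $P^1,\ldots,P^N$ and any RCR $\rho_0$ on $\mathcal X$ satisfying Assumptions~\ref{assumption: regular} and~\ref{assumption: Pareto}, there is $\lambda\in\Lambda$ such that
\begin{equation}\label{equation: approximate}
\rho_0(x,D)\ge P^\lambda(B(x,D))-C\varepsilon\sqrt N\quad\text{for every menu $D$ and every $x\in D$.}
\end{equation}
\end{theorem}

If ties in $D$ have probability zero, we may apply \eqref{equation: approximate} to the other projects as well and obtain $|\rho_0(x,D)-P^\lambda(B(x,D))|\le(|D|-1)C\varepsilon\sqrt N$. The constant given by our proof is large, so the interest of the bound lies in its order. That order cannot be improved.

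\begin{proposition}\label{proposition: sharp}
Let $N\ge2$ and $0<\varepsilon\le1/N$. There exist finitely supported $P^1,\ldots,P^N$ with largest atom $\varepsilon$, an RCR $\rho_0$ satisfying Assumptions~\ref{assumption: regular} and~\ref{assumption: Pareto}, and projects $x,x'$ whose present values have the same sign at every $\beta\in[0,1]$, such that
$$\rho_0(x,\{x,0\})-\rho_0(x',\{x',0\})>\varepsilon\sqrt N/8 .$$
For this rule, \eqref{equation: approximate} with $C=1/16$ fails for every $\lambda\in\Lambda$.
\end{proposition}

Let us describe the idea behind the two theorems. Call a set of discount factors balanced if every individual gives it probability about $1/2$. When $x$ beats $y$ exactly on a balanced set, the Pareto condition fixes the planner's probability at about $1/2$. An arbitrary set $S$ need not be balanced, and the individuals may disagree completely about it. We can, however, split $S$ into two parts $A_1,A_3$, and its complement into two parts $A_2,A_4$, so that everyone regards both splits as nearly even. The four sets
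$$A_1\cup A_2,\qquad A_2\cup A_3,\qquad A_3\cup A_4,\qquad A_4\cup A_1$$
are then all balanced. Regularity implies that deepening the losses of a project on a balanced set hardly lowers its probability. Since two balanced sets cover the complement of each $A_i$, a fixed number of such changes removes all dependence on the sizes of gains and losses. What remains is a nearly additive function of the set on which $x$ beats $y$. The quantity $\varepsilon\sqrt N$ is the accuracy with which $N$ distributions can be halved at the same time.

We allow negative payoffs, whereas \citet{Ma2025} does not. Suppose that an RCR is defined only on nonnegative projects and is unchanged when a common nonnegative project is added to every member of a menu. It then extends uniquely to a translation invariant RCR on $\mathcal X$, and the extension preserves both assumptions. The two theorems therefore apply to such rules too.

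As in any single-profile theorem, the weights may vary with the profile. A separability condition in the spirit of \citet{Ma2025} makes them constant, and no smoothness is needed.

\begin{proposition}\label{proposition: constant}
Suppose that to each profile of nonatomic distributions there is assigned an RCR on $\mathcal X$ satisfying Assumptions~\ref{assumption: regular} and~\ref{assumption: Pareto} at that profile. Suppose also that the change in choice probabilities caused by replacing one individual's distribution does not depend on the distributions of the others. Then \eqref{equation: linear} holds with the same $\lambda$ at all these profiles.
\end{proposition}

\section{Aggregation with a Finite Horizon}\label{section: finite}

The proof of Theorem~\ref{theorem: exact} uses projects with many payoff dates. We now restrict the planner to the set $\mathcal X_T=\mathbb R^{T+1}$ of projects that pay only at dates $0,\ldots,T$. The distributions $P^n$ are nonatomic throughout this section.

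Two such projects tie at no more than $T$ discount factors, so pairs now carry little information. We therefore impose unanimity on all menus. For every menu $D\subset\mathcal X_T$ and every $x\in D$, we require
\begin{align}
\rho_{P^n}(x,D)\ge1/2\text{ for all }n\quad&\Longrightarrow\quad\rho_0(x,D)\ge1/2,\label{equation: half}\\
\rho_{P^n}(x,D)=0\text{ for all }n\quad&\Longrightarrow\quad\rho_0(x,D)=0.\label{equation: null}
\end{align}
Condition \eqref{equation: half} is the one used for the linear rule in \citet{Ma2025}. Condition \eqref{equation: null} resembles the extremeness axiom of \citet{Gul2006}. It assumes the absence of compromise, which was a conclusion in Section~\ref{section: unbounded}. It does not say that the planner ignores the stakes when deciding whose favorite project to adopt.

\begin{theorem}\label{theorem: finite}
Let $T\ge2$, and suppose that $P^1,\ldots,P^N$ are nonatomic. An RCR $\rho_0$ on $\mathcal X_T$ satisfies Assumption~\ref{assumption: regular} and conditions \eqref{equation: half} and \eqref{equation: null} if and only if it has the form \eqref{equation: linear} for some $\lambda\in\Lambda$.
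\end{theorem}

Three dates thus suffice, however many individuals there are. The reason is that a quadratic can be positive on any given interval and negative elsewhere, so a project can be tailored to any interval of discount factors. The last result shows that the third date is needed, and that the Pareto condition for pairs cannot take the place of \eqref{equation: half} and \eqref{equation: null}.

\begin{proposition}\label{proposition: failures}
(i) For $T=1$ and $N=2$, there are nonatomic distributions and a regular RCR on $\mathcal X_1$ that satisfies \eqref{equation: half} and \eqref{equation: null} but is not of the form \eqref{equation: linear}.

(ii) For $1\le T<N$, there are nonatomic distributions and an RCR on $\mathcal X_T$ that satisfies Assumptions~\ref{assumption: regular} and~\ref{assumption: Pareto} but is not of the form \eqref{equation: linear}.
\end{proposition}

\appendix
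\section{Proofs}

We identify a project $x$ with the function $\beta\mapsto\langle\beta,x\rangle$; in particular, every polynomial is a project. We use three published results.

\begin{itemize}
\item \citet{Spencer1985}: There is an absolute constant $K$ such that, for any $a_1,\ldots,a_k\in[-1,1]^N$ with $k\le N$, some choice of signs gives $\|\sum_j\pm a_j\|_\infty\le K\sqrt N$.
\item \citet{Kalton1983}: Let $\varphi$ be a real function on an algebra of sets, with $\varphi(\varnothing)=0$ and $|\varphi(A\cup A')-\varphi(A)-\varphi(A')|\le\eta$ for all disjoint $A,A'$. Then there is a real, finitely additive set function $m$ with $|\varphi(A)-m(A)|\le45\eta$ for all $A$.
\item \citet{Hobby1965}: Given finitely many finite nonatomic Borel measures on $[0,1]$, some finite union of intervals carries exactly half of each.
\end{itemize}

\subsection{Proof of Theorems~\ref{theorem: exact} and~\ref{theorem: atoms}}

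We prove Theorem~\ref{theorem: atoms} first. Let $\rho_0$ satisfy Assumptions~\ref{assumption: regular} and~\ref{assumption: Pareto}.

\paragraph{Step 1: Enlarging the set of projects.}
Let $\mu=\sum_nP^n$, and let $\mathcal L$ be the set of bounded Borel functions on $[0,1]$, modulo equality $\mu$-almost everywhere. Form a set $\overline{\mathcal X}$ of alternatives by adding to $\mathcal X$ one new element for each member of $\mathcal L$ that is not the present value function of a project. Each alternative has a value function in $\mathcal L$, and each member of $\mathcal L$ is the value function of some alternative.

For every alternative $x$, choose projects $x^k$ converging to it $\mu$-almost everywhere, with $x^k=x$ if $x\in\mathcal X$. This is possible because polynomials are dense in $L^1(\mu)$. If $x\ne y$, then either both are projects or their value functions differ, so $x^k\ne y^k$ for all large $k$. Fix a free ultrafilter $\mathcal U$ on the positive integers. For a finite $D\subset\overline{\mathcal X}$ and $x\in D$, put
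$$\rho(x,D)=\lim_{k\to\mathcal U}\rho_0\bigl(x^k,\{y^k:y\in D\}\bigr).$$
Then $\rho$ is a regular RCR on $\overline{\mathcal X}$ that extends $\rho_0$. It satisfies the Pareto condition, since $P^n\{x>y\}\le\liminf_kP^n\{x^k>y^k\}$ by Fatou's lemma.

For the rest of this proof, a bounded Borel function stands for any alternative with that value function. We may thus define alternatives separately on the cells of a finite Borel partition. Inequalities between alternatives hold $\mu$-almost everywhere on the set indicated, or on $[0,1]$ if no set is indicated. Write $r(x,y)=\rho(x,\{x,y\})$ for $x\ne y$, and $r(x,x)=1/2$. Then
\begin{equation}\label{equation: r}
r(x,y)+r(y,x)=1,\qquad r(x,y)\ge\min_nP^n\{x>y\}.
\end{equation}
In particular, $r(x,y)=0$ if $x<y$.

\begin{lemma}\label{lemma: basic}
(i) $r(x,z)\le r(x,y)+r(y,z)$ for all $x,y,z$.

(ii) If $x\in D$ and $w>y$ for all $y\in D\setminus\{x\}$, then $\rho(x,D)\ge r(x,w)$.

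(iii) If $(x_1,y_1),\ldots,(x_k,y_k)$ are pairs of alternatives with $y_i>x_j$ whenever $i\ne j$, then $\sum_ir(x_i,y_i)\le1$.
\end{lemma}

\begin{proof}
(i) This is immediate if two of the alternatives coincide. Otherwise, comparison with the menu $\{x,y,z\}$ gives $r(x,y)+r(y,z)+r(z,x)\ge1$ by regularity.

(ii) In the menu $D\cup\{w\}$, each $y\in D\setminus\{x\}$ has probability at most $r(y,w)=0$. If $w=x$, this gives $\rho(x,D)=1$. Otherwise,
$$\rho(x,D)\ge\rho(x,D\cup\{w\})=1-\rho(w,D\cup\{w\})\ge1-r(w,x)=r(x,w).$$

(iii) If $x_i=x_j$ for some $j\ne i$, then $y_i>x_i$ and the $i$th term is zero. Discard all such terms. The remaining $x_i$, if any, are distinct and form a menu $D$. By (ii), $r(x_i,y_i)\le\rho(x_i,D)$ for each of them.
\end{proof}

\paragraph{Step 2: Balanced sets.}
Fix $\varepsilon'>\varepsilon$ and put $\delta=2K\varepsilon'\sqrt N$. Call a Borel set $E$ \emph{small} if $P^n(E)\le\varepsilon'$ for all $n$. Every point has a small open neighborhood. By compactness of $[0,1]$, every Borel set is therefore a finite disjoint union of small sets. The next lemma is the rounding argument of \citet{Lovasz1986}, with one linear function kept from decreasing.

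\begin{lemma}\label{lemma: rounding}
Let $E_1,\ldots,E_M$ be small, $p\in[0,1]^M$ and $c\in\mathbb R^M$. There is $s\in\{0,1\}^M$ such that $c\cdot s\ge c\cdot p$ and $|\sum_j(s_j-p_j)P^n(E_j)|\le\delta/2$ for all $n$.
\end{lemma}

\begin{proof}
Consider the polytope of all $q\in[0,1]^M$ with $\sum_j(q_j-p_j)P^n(E_j)=0$ for every $n$. Replacing $p$ by a vertex that maximizes $c\cdot q$, we may assume that at most $N$ coordinates of $p$ lie in $(0,1)$.

Suppose first that all coordinates are multiples of $2^{-k}$, where $k\ge1$. Add $\pm2^{-k}$ to those that are odd multiples. By Spencer's theorem, the signs can be chosen so that each sum $\sum_jp_jP^n(E_j)$ changes by at most $2^{-k}K\varepsilon'\sqrt N$. Reversing all the signs if necessary, we ensure that $c\cdot p$ does not decrease. The coordinates are now multiples of $2^{-k+1}$ in $[0,1]$. After $k$ rounds we reach $s$, with total error at most $K\varepsilon'\sqrt N=\delta/2$. In general, approximate the fractional coordinates by dyadic numbers and pass to a subsequence along which $s$ is constant.
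\end{proof}

Call a Borel set $R$ \emph{balanced} if $|P^n(R)-1/2|\le\delta$ for all $n$. A \emph{quartering} is a Borel partition $(A_1,A_2,A_3,A_4)$ of $[0,1]$, empty cells allowed, such that $A_i\cup A_{i+1}$ is balanced for every $i$ modulo $4$. Rotating or reversing the cyclic order gives another quartering.

Every Borel set $S$ equals $A_1\cup A_3$ for some quartering. Indeed, split $S$ into small sets and apply Lemma~\ref{lemma: rounding} with all $p_j=1/2$. This divides $S$ into $A_1$ and $A_3$, each of $P^n$-measure within $\delta/2$ of $P^n(S)/2$ for all $n$. Divide $S^c$ into $A_2$ and $A_4$ in the same way.

\begin{lemma}\label{lemma: balanced}
Let $R$ be balanced.

(i) If $z<y$ and $x<u$, and if $x<y<u$ on $R$, then $r(x,y)+r(z,u)\le1/2+\delta$.

(ii) If $u<x$ on $R^c$, then $r(x,y)+r(y,u)\ge1/2-\delta$ for every $y$.
\end{lemma}

\begin{proof}
(i) Choose $v,w$ such that
$$\max(x,z)<w<v<y\ \text{ on }R,\qquad v<\min(x,y)\ \text{ and }\ w>\max(x,z)\ \text{ on }R^c.$$
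Then $y$ exceeds $z$ and $v$; $u$ exceeds $x$ and $v$; and $w$ exceeds $x$ and $z$. Lemma~\ref{lemma: basic}(iii) gives $r(x,y)+r(z,u)+r(v,w)\le1$. Since $v>w$ on $R$, we have $r(v,w)\ge1/2-\delta$ by \eqref{equation: r}.

(ii) By \eqref{equation: r}, $r(x,u)\ge1/2-\delta$. Now apply Lemma~\ref{lemma: basic}(i).
\end{proof}

\paragraph{Step 3: Values outside the winning set hardly matter.}
The next lemma is the core of the proof. It places no restriction on $x'$ and $y'$ outside $A_i$.

\begin{lemma}\label{lemma: core}
Let $(A_1,A_2,A_3,A_4)$ be a quartering. If $y'<y<x<x'$ on $A_i$ and $x<y$ on $A_i^c$, then $r(x',y')\ge r(x,y)-12\delta$.
\end{lemma}

\begin{proof}
We first prove three claims. In each of them, $x,y,x',y'$ are arbitrary alternatives satisfying the stated conditions.

\medskip\noindent
\emph{Claim 1. Let $R$ be balanced. If $x<y$ on $R$, $x'>x$ on $R^c$, and $y'<y$, then $r(x',y')\ge r(x,y)-2\delta$.}

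Choose $u$ with $x<u<x'$ on $R^c$ and $u>y$ on $R$. The two parts of Lemma~\ref{lemma: balanced} give
$$r(x,y)+r(y',u)\le1/2+\delta,\qquad r(x',y')+r(y',u)\ge1/2-\delta.$$
Subtracting proves the claim.

\medskip\noindent
\emph{Claim 2. If $x<y$ on $A_i^c$, $x'>x$ on $A_i$, and $y'<y$, then $r(x',y')\ge r(x,y)-4\delta$.}

We may take $i=1$. Choose $y''$ with $y'<y''<y$, and with $y''>x$ on $A_4$. Then choose $x''$ with
$$x<x''<x'\text{ on }A_1,\qquad x''<x'\text{ on }A_2,\qquad x''<y''\text{ on }A_3,\qquad x<x''<y''\text{ on }A_4.$$
Apply Claim~1 with $R=A_2\cup A_3$ to pass from $(x,y)$ to $(x'',y'')$. Apply it with $R=A_3\cup A_4$ to pass from $(x'',y'')$ to $(x',y')$.

\medskip\noindent
\emph{Claim 3. Suppose that $x>y$ on $A_1$ and $x<y$ on $A_3\cup A_4$. If $x'>x$ and $y'<y$ on $A_1\cup A_2$, then $r(x',y')\ge r(x,y)-6\delta$.}

Put $R=A_3\cup A_4$. Choose $z<y$ with $z>y'$ on $A_2$. Choose $u,u'$ with
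$$x<u<u'<x'\ \text{ on }R^c,\qquad\max(y,y')<u<u'\ \text{ on }R.$$
Lemma~\ref{lemma: balanced} gives
$$r(x,y)+r(z,u)\le1/2+\delta,\qquad r(x',y')+r(y',u')\ge1/2-\delta.$$
We have $y'<y<x<u'$ on $A_1$ and $y'<u'$ on $R$, so $y'<u'$ on $A_2^c$. Moreover, $z>y'$ on $A_2$, and $u<u'$. Claim~2 with $i=2$ therefore gives $r(z,u)\ge r(y',u')-4\delta$. Combining the three inequalities proves the claim.

\medskip
Now let $x,y,x',y'$ be as in the lemma, again with $i=1$. Choose $x'',y''$ such that
\begin{align*}
&y'<y''<y<x<x''<x'\ \text{ on }A_1,&&x<x''<y''<y\ \text{ on }A_2,\\
&x''<y''\ \text{ on }A_3,&&x''<x'\ \text{ and }\ y'<y''\ \text{ on }A_4.
\end{align*}
Claim~3 gives $r(x'',y'')\ge r(x,y)-6\delta$. Claim~3 for the quartering $(A_1,A_4,A_3,A_2)$ gives $r(x',y')\ge r(x'',y'')-6\delta$.
\end{proof}

\paragraph{Step 4: Neutrality and additivity.}
Say that a pair $(x,y)$ has \emph{pattern} $A$ if $x>y$ on $A$ and $x<y$ on $A^c$. For Borel $A$, define
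$$\varphi(A)=\sup\{r(x,y):(x,y)\text{ has pattern }A\}.$$
By \eqref{equation: r}, we have $\varphi(\varnothing)=0$ and $\varphi(A)\le\max_nP^n(A)$, and
\begin{equation}\label{equation: lower}
r(x,y)\ge1-\varphi(A^c)\quad\text{whenever $(x,y)$ has pattern $A$.}
\end{equation}

As in \citet{Barbera1978}, the triangle inequality yields subadditivity. Let $A,A'$ be disjoint and let $(x,y)$ have pattern $A\cup A'$. Choose $z$ below $y$ on $A$, above $x$ on $A'$, and strictly between $x$ and $y$ elsewhere. Then $(x,z)$ has pattern $A$ and $(z,y)$ has pattern $A'$. By Lemma~\ref{lemma: basic}(i),
\begin{equation}\label{equation: subadditive}
\varphi(A\cup A')\le\varphi(A)+\varphi(A').
\end{equation}

For a finite Borel partition $(A_i)$ and a number $L>0$, define
$$(x_i',y_i')=(L,-L)\ \text{ on }A_i,\qquad(x_i',y_i')=(-2L,2L)\ \text{ on }A_i^c.$$
The pair $(x_i',y_i')$ has pattern $A_i$, and $y_i'>x_j'$ for $j\ne i$. By Lemma~\ref{lemma: basic}(iii),
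\begin{equation}\label{equation: packing}
\sum_ir(x_i',y_i')\le1.
\end{equation}

Take the partition to be a quartering, and let $(x_i,y_i)$ be any pair with pattern $A_i$. If $L$ exceeds all $|x_i|$ and $|y_i|$, Lemma~\ref{lemma: core} gives $r(x_i,y_i)\le r(x_i',y_i')+12\delta$. Hence $\sum_{i=1}^4\varphi(A_i)\le1+48\delta$. Since every Borel set $S$ is of the form $A_1\cup A_3$, \eqref{equation: subadditive} gives
\begin{equation}\label{equation: neutral}
\varphi(S)+\varphi(S^c)\le1+48\delta.
\end{equation}
By \eqref{equation: lower} and \eqref{equation: neutral}, every pair with pattern $S$ satisfies $\varphi(S)-48\delta\le r(x,y)\le\varphi(S)$. This is approximate neutrality.

Now apply \eqref{equation: packing} to the partition $(A,A',(A\cup A')^c)$. Using approximate neutrality for the first two terms and \eqref{equation: lower} for the third, we obtain
$$\varphi(A)+\varphi(A')\le\varphi(A\cup A')+96\delta.$$
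Together with \eqref{equation: subadditive}, this allows us to apply the Kalton--Roberts theorem. There is a finitely additive $m$ with $|\varphi(A)-m(A)|\le4320\delta$ for all Borel $A$.

\paragraph{Step 5: The weights.}
Let $E_1,\ldots,E_M$ be a partition of $[0,1]$ into small sets, and let $p\in[0,1]^M$. Apply Lemma~\ref{lemma: rounding} with $c_j=m(E_j)$, and let $A$ be the union of the cells with $s_j=1$. Then
$$\sum_jp_jm(E_j)\le m(A)\le\max_nP^n(A)+4320\delta\le\max_n\sum_jp_jP^n(E_j)+4321\delta.$$
Thus
$$\max_{p\in[0,1]^M}\ \min_{\lambda\in\Lambda}\ \sum_jp_j\bigl(m(E_j)-P^\lambda(E_j)\bigr)\le4321\delta.$$
By the minimax theorem, a single $\lambda$ satisfies this bound for all $p$. For that $\lambda$,
\begin{equation}\label{equation: weights}
\varphi(A)\le P^\lambda(A)+8641\delta
\end{equation}
whenever $A$ is a union of cells.

Any finitely many Borel sets are unions of cells of one such partition. By compactness of $\Lambda$, some $\lambda$ satisfies \eqref{equation: weights} for all Borel $A$. The function $\varphi$ does not depend on $\varepsilon'$. Letting $\varepsilon'\downarrow\varepsilon$ and using compactness again, we obtain $\lambda\in\Lambda$ with
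$$\varphi(A)\le P^\lambda(A)+C\varepsilon\sqrt N\quad\text{for all Borel $A$, where }C=17282K.$$

Finally, let $x\in D\subset\mathcal X$. We may assume $|D|\ge2$. Put $B=B(x,D)$, and let $V$ be the pointwise maximum of $D\setminus\{x\}$. Set $w=(x+V)/2$ on $B$ and $w=V+1$ on $B^c$. Then $w>V$, and $(x,w)$ has pattern $B$. By Lemma~\ref{lemma: basic}(ii) and \eqref{equation: lower},
$$\rho_0(x,D)\ge r(x,w)\ge1-\varphi(B^c)\ge P^\lambda(B)-C\varepsilon\sqrt N.$$
This proves Theorem~\ref{theorem: atoms}.

If the distributions are nonatomic, then $\varepsilon=0$, so $\rho_0(x,D)\ge P^\lambda(B(x,D))$ for all $x\in D$. Both sides sum to one over $D$, and \eqref{equation: linear} follows. Conversely, the rule \eqref{equation: linear} is regular because $B(x,D)$ shrinks as $D$ grows. It satisfies the Pareto condition because an average is at least a minimum. This proves Theorem~\ref{theorem: exact}.\qed

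\subsection{Proof of Proposition~\ref{proposition: sharp}}

We use Hadamard matrices, as in the standard lower bound for Spencer's theorem. Let $k$ be the largest power of two with $2(k-1)\le N$. Then $2\le k\le N$ and $k>N/4$. Let $H$ be a $k\times k$ matrix with entries $\pm1$, orthogonal rows, and first row $(1,\ldots,1)$.

Choose distinct $\beta_1,\ldots,\beta_k\in[0,1]$. Let $\nu$ be a measure on finitely many other points of $[0,1]$, with total mass $1-k\varepsilon/2$ and no atom larger than $\varepsilon$. For each $i=2,\ldots,k$ and each sign, let one individual have the distribution that adds to $\nu$ the mass $\varepsilon(1\pm H_{ij})/2$ at $\beta_j$, $j=1,\ldots,k$. The remaining individuals copy one of these. Each distribution has total mass one and largest atom $\varepsilon$.

Put $\gamma=\varepsilon\sqrt k/2$. Let $\sigma$ be the measure that adds to $\nu$ the mass $\varepsilon/2-\gamma/k\ge0$ at each $\beta_j$; its total mass is $1-\gamma$. With probability $1-\gamma$, the planner draws $\beta$ from $\sigma/(1-\gamma)$ and maximizes $\langle\beta,\cdot\rangle$. With probability $\gamma$, she draws $j$ and $j'$ independently and uniformly from $\{1,\ldots,k\}$ and maximizes $\langle\beta_j,\cdot\rangle+\langle\beta_{j'},\cdot\rangle$. She breaks ties by a fixed linear order. Her RCR is a mixture of linear orders, so it is regular.

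To check the Pareto condition, take distinct projects $y,z$ and put $A=\{y>z\}$. Let $s\in\{0,1\}^k$ indicate which $\beta_j$ lie in $A$, and let $a=\sum_js_j$. Orthogonality gives $\sum_{i\ge2}(Hs)_i^2=a(k-a)$. Hence $|(Hs)_i|\ge\sqrt{a(k-a)/k}$ for some $i\ge2$, and
$$\min_nP^n(A)\le\nu(A)+\frac{\varepsilon a}2-\frac\varepsilon2\sqrt{\frac{a(k-a)}k}.$$
On the other hand,
$$\rho_0(y,\{y,z\})\ge\sigma(A)+\gamma\frac{a^2}{k^2}=\nu(A)+\frac{\varepsilon a}2-\frac\varepsilon2\sqrt{\frac{a(k-a)}k}\cdot\frac{\sqrt{a(k-a)}}k .$$
The last factor is at most one, so the Pareto condition holds.

Let $x$ be a polynomial equal to $2$ at $\beta_j$ for $j\le k/2$, to $-1$ at the other $\beta_j$, and to $1$ on the support of $\nu$. Let $f$ be a polynomial equal to $0$ at $\beta_j$ for $j\le k/2$ and to $\sqrt{3/2}$ at the other $\beta_j$. Put $x'=(1/2+f^2)x$. Then $x'$ has the same sign as $x$ everywhere, and its values at the two groups of points $\beta_j$ are $1$ and $-2$.

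In comparisons with $0$, the planner treats $x$ and $x'$ alike unless she draws one index from each group. In that event she accepts $x$ and rejects $x'$. The difference in probabilities is therefore $\gamma/2=\varepsilon\sqrt k/4>\varepsilon\sqrt N/8$.

Finally, $\rho_0(x',\{x',0\})+\rho_0(0,\{x,0\})=1-\gamma/2$, whereas $P^\lambda\{x'>0\}+P^\lambda\{x<0\}=1$ for every $\lambda$. One of the two probabilities thus falls short by at least $\gamma/4>\varepsilon\sqrt N/16$.\qed

\subsection{Proof of Proposition~\ref{proposition: constant}}

By Theorem~\ref{theorem: exact}, the RCR at each profile is induced by a distribution $F(P^1,\ldots,P^N)$ in the convex hull of $P^1,\ldots,P^N$. Its distribution function consists of choice probabilities, so $F$ inherits the separability property.

Fix $n$, and let $d(P,Q)$ be the change in $F$ when individual $n$ switches from $Q$ to $P\ne Q$. Giving all the others the distribution $Q$, we see that $d(P,Q)=a(P,Q)(P-Q)$ with $a(P,Q)\in[0,1]$. The function $a$ is symmetric, since $d(P,Q)=-d(Q,P)$. If $P,Q,R$ are affinely independent, the identity $d(P,R)=d(P,Q)+d(Q,R)$ gives $a(P,Q)=a(Q,R)=a(P,R)$.

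Given two pairs $(P,Q)$ and $(P',Q')$, choose a nonatomic $R$ outside the affine hull of these four distributions, and a nonatomic $R'$ outside that of all five. Then
$$a(P,Q)=a(P,R)=a(R,R')=a(P',R)=a(P',Q').$$
So $a$ is a constant $\lambda_n\ge0$. Starting from $(Q,\ldots,Q)$ and changing one distribution at a time, we get $F(P^1,\ldots,P^N)=Q+\sum_n\lambda_n(P^n-Q)$. Taking all $P^n$ equal to some $P\ne Q$ shows that $\sum_n\lambda_n=1$.\qed

\subsection{Proof of Theorem~\ref{theorem: finite}}

A rule of the form \eqref{equation: linear} clearly satisfies the three conditions. Conversely, let $\rho_0$ satisfy them. For $Z\subset D$, write $\rho_0(Z,D)=\sum_{z\in Z}\rho_0(z,D)$. Projects are now polynomials of degree at most $T$, and inequalities between them are pointwise on $[0,1]$. Let $\mathcal A$ be the algebra of finite unions of subintervals of $[0,1]$, where sets that differ by finitely many points are identified.

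A finite set $Z$ of projects \emph{covers} $A\in\mathcal A$ at $x$ if each $z\in Z$ exceeds $x$ somewhere and $\bigcup_{z\in Z}\{z>x\}=A$. For $0\le a<b\le1$ and $h>0$, we call $x+h(\beta-a)(b-\beta)$ a \emph{bump} at $x$ over $(a,b)$. It is a project because $T\ge2$, and it exceeds $x$ exactly on $(a,b)$. Every member of $\mathcal A$ can be covered by bumps.

In this proof a \emph{quartering} is a partition $(A_1,\ldots,A_4)$ of $[0,1]$ into members of $\mathcal A$ with $P^n(A_i\cup A_{i+1})=1/2$ for all $n$ and all $i$ modulo $4$. Every $S\in\mathcal A$ equals $A_1\cup A_3$ for some quartering. To see this, apply the Hobby--Rice theorem to the restrictions of the $P^n$ to $S$ and to $S^c$.

\paragraph{Step 1: The probability of a cover.}
Fix $x$ and a quartering. Let $Z_i$ cover $A_i$ at $x$; these four sets are disjoint. Put
$$D=\{x\}\cup Z_1\cup Z_2\cup Z_3\cup Z_4,\qquad D_i=\{x\}\cup Z_i\cup Z_{i+1}.$$
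Every individual chooses $x$ from $D_i$ with probability $1/2$. By regularity and \eqref{equation: half},
$$\rho_0(Z_i\cup Z_{i+1},D)\le\rho_0(Z_i\cup Z_{i+1},D_i)\le1/2.$$
By \eqref{equation: null}, $\rho_0(x,D)=0$, so the left sides for $i$ and $i+2$ sum to one. Equality therefore holds throughout. Since regularity applies to each project separately,
\begin{equation}\label{equation: local}
\rho_0(Z_j,D)=\rho_0(Z_j,D_i)\quad\text{for }j=i,\,i+1.
\end{equation}

Replace one cover $Z_k$ by another. Each $j\ne k$ has a cyclic neighbor other than $k$, so $\rho_0(Z_j,D)$ is unchanged by \eqref{equation: local}. The four numbers sum to one, so the fourth is unchanged too. Hence $g_i(x)=\rho_0(Z_i,D)$ depends only on $x$, $i$ and the quartering.

\paragraph{Step 2: A distribution attached to each project.}
A \emph{tiling} at $x$ is a menu consisting of $x$ and one bump over each cell of a finite partition of $[0,1]$ into intervals. Given $S\in\mathcal A$, choose a quartering with $S=A_1\cup A_3$ and put $m_x(S)=g_1(x)+g_3(x)$. By Step~1, this is the total probability of the bumps over $S$ in every tiling whose partition refines the quartering. Taking common refinements, we see that $m_x$ is well defined, that it is a finitely additive probability on $\mathcal A$, and that $m_x(A_i)=g_i(x)$.

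Remove from such a tiling the bumps outside $S$. Regularity and \eqref{equation: half} then give
\begin{equation}\label{equation: median}
P^n(S)\le1/2\text{ for all }n\quad\Longrightarrow\quad m_x(S)\le1/2.
\end{equation}

We claim that $m_x=P^{\lambda(x)}$ on $\mathcal A$ for some $\lambda(x)\in\Lambda$. We argue by separation, as in \citet{Ma2025}. If the claim fails, compactness of $\Lambda$ gives a partition $E_1,\ldots,E_M$ in $\mathcal A$ on which $m_x$ agrees with no $P^\lambda$. Since all these measures have total mass one, there is $c\in\mathbb R^M$ with $\sum_jc_jP^n(E_j)<0<\sum_jc_jm_x(E_j)$ for all $n$. Take $p_j=1/2+\tau c_j$ for a small $\tau>0$, and perturb these numbers slightly. We obtain multiples $p_j\in(0,1)$ of some $2^{-k}$ with
$$\sum_jp_jP^n(E_j)<1/2<\sum_jp_jm_x(E_j)\quad\text{for all }n.$$
By repeated use of the Hobby--Rice theorem, divide each $E_j$ into $2^k$ members of $\mathcal A$ that have equal measure under each $P^n$. Select the $2^kp_j$ of them with the largest $m_x$-measure. The union $S$ of all selected pieces satisfies $P^n(S)<1/2<m_x(S)$ for all $n$, contrary to \eqref{equation: median}.

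\paragraph{Step 3: An upper bound on every menu.}
We show that
\begin{equation}\label{equation: upper}
\rho_0(x,D)\le P^{\lambda(x)}(B(x,D))\quad\text{for every menu $D$ and every $x\in D$.}
\end{equation}
Let $V$ be the pointwise maximum of $D$. The compact set $\{x=V\}$ differs from $B(x,D)$ by finitely many points. Let $S$ be a finite union of relatively open intervals containing it. There is $\eta>0$ such that $V\ge x+\eta$ outside $S$.

Take a tiling $Z$ at $x$ that refines a quartering for $S$. Choose its bumps to lie below $x+\eta$ and not to belong to $D$. Let $Z_S$ be the set of bumps over $S$. In the menu $D\cup Z$, every individual chooses $x$ with probability zero. The same holds for a bump outside $S$, which lies below $V$ on its own interval and does not exceed $x$ elsewhere. By \eqref{equation: null} and regularity,
$$1=\rho_0(D\setminus\{x\},D\cup Z)+\rho_0(Z_S,D\cup Z)\le1-\rho_0(x,D)+m_x(S).$$
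Thus $\rho_0(x,D)\le P^{\lambda(x)}(S)$. Letting $S$ decrease to $\{x=V\}$ gives \eqref{equation: upper}.

\paragraph{Step 4: The distribution does not depend on the project.}
Let $x'<x$ on $[0,1]$, and fix a quartering. For $i=2,3,4$, let $Z_i$ cover $A_i$ at $x$, and let $Z_i'$ cover $A_i$ at $x'$ by bumps that lie strictly below $x$. Let $Z_1'$ cover $A_1$ at $x'$ by bumps over fixed intervals with a common parameter $h$. Consider
$$D_h=\{x,x'\}\cup Z_1'\cup\bigcup_{i=2}^4(Z_i\cup Z_i').$$
By \eqref{equation: null}, $x'$ and the members of $Z_2',Z_3',Z_4'$ have probability zero in $D_h$. Regularity gives $\rho_0(Z_1',D_h)\le g_1(x')$. Regularity and \eqref{equation: local} give $\rho_0(Z_i,D_h)\le g_i(x)$ for $i=2,3,4$. Therefore
$$1\le\rho_0(x,D_h)+g_1(x')+1-g_1(x).$$
Apart from finitely many points, every $\beta$ lies outside $B(x,D_h)$ for all large $h$. By \eqref{equation: upper}, $\rho_0(x,D_h)\to0$ as $h\to\infty$. Hence $g_1(x)\le g_1(x')$.

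Rotating the quartering gives $g_i(x)\le g_i(x')$ for all $i$. Both sides sum to one, so they are equal, and $m_x=m_{x'}$. Any two projects have a common strict lower bound, so $m_x$ is the same for all $x$. Thus \eqref{equation: upper} holds with a single $\lambda$. Its two sides sum to one over each menu, and \eqref{equation: linear} follows.\qed

\subsection{Proof of Proposition~\ref{proposition: failures}}

(i) Let $P^1,P^2$ have continuous distribution functions $G_1,G_2$, each of which exceeds the other somewhere. Let $P$ have the distribution function $G=\max(G_1,G_2)$, and take $\rho_0=\rho_P$, which is regular. When $T=1$, each $B(x,D)$ is an interval or is empty. For $a<b$,
$$\min_n\bigl(G_n(b)-G_n(a)\bigr)\le G(b)-G(a)\le\max_n\bigl(G_n(b)-G_n(a)\bigr).$$
Hence \eqref{equation: half} and \eqref{equation: null} hold. But $G$ is not a convex combination of $G_1$ and $G_2$, and choices in $\mathcal X_1$ reveal $G$.

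(ii) Let $P^n$ be uniform on $((n-1)/N,n/N)$. Let $P$ have a density that is bounded by $N/(N-1)$ and is not almost everywhere constant on $(0,1/N)$. Then $\rho_0=\rho_P$ is regular and is not of the form \eqref{equation: linear}.

Take distinct $x,y\in\mathcal X_T$ and put $q=\min_nP^n\{x>y\}$. If $q=0$, there is nothing to check. Otherwise, since $x-y$ has at most $T<N$ roots, one of the $N$ intervals contains no root, and $x>y$ throughout it. Each of the other intervals contains a set of length at most $(1-q)/N$ on which $y>x$. Therefore
$$P\{y>x\}\le\frac N{N-1}\,(N-1)\,\frac{1-q}N=1-q,$$
which is the Pareto condition.\qed

\end{document}
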